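# Mean-Field Reinforcement Learning without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Temporal Mean Field (TMF) framework of Yang (2026), a batch of $B$ out of $N$ agents acts at each step. Yang bounds the exploitability of a TMF equilibrium by $C/\sqrt N$ under a global contraction condition $\alpha<1$. The constant in that proof grows with the horizon $T$ and, when passive agents are idle, with $N/B$. We replace $\alpha<1$ by local stability of the population trajectory. The exploitability per decision is then $O(1/\sqrt N)$ in general, and $O(1/N)$ under Yang's Lipschitz best-response hypothesis or under entropy regularization. Both rates are optimal. They hold for horizons exponential in $N$, and for all horizons when $\alpha<1$. For smooth stationary models with idle passive agents we determine the critical batch fraction: below it these rates hold, and above it the exploitability can be $\Omega(1/\log N)$. Finally, when actions can move the population in every direction, feedback on the population distribution removes the stability condition. Every regularized equilibrium then has an $O(1/N)$-Nash implementation, and every unregularized game has a mean-field policy with exploitability $O(\sqrt{\log(NT)/N})$. This holds for every batch size, however strongly the active transitions depend on the population.

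## 1. Introduction

Mean-field reinforcement learning computes a policy for an infinite population and deploys it among $N$ agents. The quality of the deployment is measured by its *exploitability*, the most that one agent gains by deviating. Yang (2026, Theorem 4.5) bounds it by $C/\sqrt N$ when only $B$ agents act per step, provided a coefficient $\alpha$ is smaller than one. This condition asks that transitions depend weakly on the population. Some condition is needed: Yardim et al. (2024) construct a synchronous game whose mean-field equilibrium is useful only when $N$ is exponential in the horizon.

However, $\alpha$ is built from Lipschitz constants, so it treats an interaction that disperses a crowd like one that attracts more agents to it. It also ignores that agents who observe the population can correct its fluctuations. Taking both effects into account gives the following contributions.

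1. **Optimal rates under stability (Section 4.2).** Local stability gives exploitability $O(1/\sqrt N)$, and $O(1/N)$ for regular equilibria, over exponentially long horizons (Theorem 4.5). Under Yang's hypotheses the rate is $O(1/N)$ for all horizons (Corollary 4.6). Neither monotonicity nor differentiability is used.
2. **The critical batch size (Section 4.3).** For smooth stationary models, an explicit number $q_c$ separates the batch fractions at which these guarantees hold from those at which they fail (Theorem 4.9). The safe batches are the small ones.
3. **Population feedback (Section 5).** Under an actuation condition, a Lipschitz feedback stabilizes the trajectory for every $B$. A population logarithmic in the horizon then suffices (Theorem 5.2).

## 2. Preliminaries

### 2.1. The $N$-Agent Game

The observation set $\mathcal O$ and action set $\mathcal A$ are finite, with $d=|\mathcal O|\ge2$. Fix $N\ge 2$, a batch size $B\in\{1,\dots,N\}$, a horizon $T$ and a discount $\gamma\in(0,1]$. Put $q=B/N$. Initial observations are i.i.d. with law $\mu_0$, and $\hat\mu_t$ is the empirical distribution of $o_t^1,\dots,o_t^N$.

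At each step a uniformly random batch $\mathcal B_t$ of size $B$ is drawn, independently of the past. An active agent $i$ chooses $p_t^i\in\Delta(\mathcal A)$, draws $a_t^i\sim p_t^i$, and moves according to $P(\cdot|o_t^i,a_t^i,\hat\mu_t)$. A passive agent moves according to $P_0(\cdot|o_t^i,\hat\mu_t)$. These draws are conditionally independent across agents. Passive agents are *idle* if $P_0$ is the identity. The payoff is

$$\mathcal J^i=\mathbb E\Big[\sum_{t<T}\gamma^t\,\mathbf 1[i\in\mathcal B_t]\big(r(o_t^i,a_t^i,\hat\mu_t)+\tau\mathcal H(p_t^i)\big)+\gamma^TV_T(o_T^i)\Big],$$

where $\mathcal H$ is the entropy, $\tau\ge0$, and $V_T$ is a terminal reward. Yang's Algorithm 1 simulates the case $\tau=0$, $V_T=0$.

For a shared policy $\pi_t(a|o,\mu)$, the *exploitability per decision* is

$$\epsilon_N=\frac1H\sup_\sigma\big[\mathcal J^i(\sigma,\pi^{-i})-\mathcal J^i(\pi)\big],\qquad H=q\sum_{t<T}\gamma^t .$$

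The deviation $\sigma$ may use the entire history of all agents and the current batch. Since $H$ is the expected discounted number of decisions, $\epsilon_N$ does not become small merely because an agent seldom acts.

### 2.2. Contraction as a Structural Requirement

With the constants of Section 4.1, Yang's condition reads

$$\alpha=q(\rho_P+L_P)+(1-q)(\rho_{P_0}+L_{P_0})<1 .$$

Appendix D of that paper gives a bound of order $Td/((1-\alpha)\sqrt N)$. For idle passive agents, $1-\alpha=q(1-\rho_P-L_P)$. The condition then fails for every $B$ once $\rho_P+L_P\ge1$. When it holds, the bound is of order $Td\sqrt N/B$, which does not vanish for $B\le\sqrt N$.

## 3. The Temporal Mean Field Framework

Distributions are row vectors, $\|\cdot\|$ is the $\ell_1$ norm, $E_0=\{v\in\mathbb R^{\mathcal O}:\sum_ov(o)=0\}$, and $\operatorname{sp}f=\max f-\min f$.

### 3.1. TMF Dynamic

A policy determines the kernels

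$$K_t(\mu)(o,\cdot)=q\sum_a\pi_t(a|o,\mu)P(\cdot|o,a,\mu)+(1-q)P_0(\cdot|o,\mu)$$

and the maps $\Psi_t(\mu)=\mu K_t(\mu)$. Its *planned trajectory* is $\mu_0^*=\mu_0$, $\mu_{t+1}^*=\Psi_t(\mu_t^*)$. Its *planned actions* are $\pi_t^*(\cdot|o)=\pi_t(\cdot|o,\mu_t^*)$.

### 3.2. TMF Bellman Equation

For a trajectory $\nu=(\nu_t)_{t<T}$, set $V_T^\nu=V_T$ and

$$\begin{aligned}
Q_t^\nu(o,a)&=r(o,a,\nu_t)+\gamma P(\cdot|o,a,\nu_t)V_{t+1}^\nu,\\
F_t^\nu(o,p)&=\langle p,Q_t^\nu(o,\cdot)\rangle+\tau\mathcal H(p),\\
V_t^\nu(o)&=q\max_pF_t^\nu(o,p)+(1-q)\gamma P_0(\cdot|o,\nu_t)V_{t+1}^\nu .
\end{aligned}\tag{1}$$

Yang's Bellman equation omits the agent's passive steps, which amounts to setting $q=1$ in (1). Our upper bounds also hold with that convention (Remark B.3).

### 3.3. TMF Equilibrium

**Definition 3.1 (Slack and equilibrium).** The *slack* of $\pi$ is

$$\epsilon_0=\max_{t,o}\Big[\max_pF_t^{\mu^*}(o,p)-F_t^{\mu^*}(o,\pi_t^*(\cdot|o))\Big].$$

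A policy with zero slack is a *TMF equilibrium*.

The definition constrains a policy only on its planned trajectory. Section 5 uses this freedom. Equilibria exist whenever the model is continuous in $\mu$ (Appendix D, Step 1), and we do not need them to be unique.

## 4. Theoretical Guarantees

### 4.1. Assumptions

**Assumption 4.1 (Lipschitz continuity).** As functions of $\mu$, the maps $r$, $P$, $P_0$ and $\pi_t(\cdot|o,\mu)$ are Lipschitz for the $\ell_1$ norm, with constants $L_r$, $L_P$, $L_{P_0}$ and $L_f$. The values of $r$ lie in an interval of length $R$.

Yang's proof of the approximation bound uses the planned actions, which is the case $L_f=0$. Define

$$\rho_P=\max_{o\ne o',a,a',\mu}\tfrac12\|P(\cdot|o,a,\mu)-P(\cdot|o',a',\mu)\|,$$

define $\rho_{P_0}$ likewise, and put

$$\rho=q\rho_P+(1-q)\rho_{P_0},\qquad L=q(L_P+L_f)+(1-q)L_{P_0}.$$

**Assumption 4.2 (Ergodicity).** $\rho_P<1$, and $\operatorname{sp}V_T\le S:=qR/(1-\rho)$.

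The terminal condition allows $V_T=0$. It also allows the value function of a stationary discounted equilibrium, which makes that policy an equilibrium for every $T$. Set

$$m=\frac1{1-\rho_P},\qquad \theta=\frac L{1-\rho}.$$

We do not require $\theta<1$. If $L_{P_0}=0$ or $\rho_{P_0}<1$, then $\theta$ is bounded independently of $B$ and $N$.

The next assumption replaces $\alpha<1$.

**Assumption 4.3 (Local stability).** There are $\eta\in(0,2]$, $\kappa\in(0,1]$, and norms $|\cdot|_t$ on $E_0$ with $\|v\|\le|v|_t\le D\|v\|$, such that

$$|\Psi_t(\mu)-\Psi_t(\mu')|_{t+1}\le(1-\kappa)|\mu-\mu'|_t$$

whenever $\|\mu-\mu_t^*\|\le\eta$ and $\|\mu'-\mu_t^*\|\le\eta$. The *gain* is $\Lambda=1+3DL/\kappa$.

The gain depends on the ratio $L/\kappa$, so it remains bounded when both are of order $B/N$.

**Definition 4.4 (Regularity).** An equilibrium is *$\beta$-regular* in either of two cases.

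- **(R1)** $\tau=0$, $L_f=0$, and every trajectory $\nu$ has a policy $\pi^\nu$ attaining the maxima in (1) with $\|\pi^\nu-\pi^*\|_\infty\le L_\pi\max_t\|\nu_t-\mu_t^*\|$, where $L_\pi>0$. Here $\beta=|\mathcal A|L_\pi$.
- **(R2)** $\tau>0$. Here $\beta=1/\tau+\tau L_f^2/\pi_{\min}$, where $\pi_{\min}=e^{-(1+m)R/\tau}/|\mathcal A|$.

Case (R1) follows from Yang's Assumption 4.1, which that paper applies to the best-response map. Case (R2) covers every entropy-regularized equilibrium.

### 4.2. Finite-Population Approximation

**Theorem 4.5 ($N$-agent approximation).** *Under Assumptions 4.1–4.3 there are $C,c>0$, depending only on upper bounds for $R,L_r,L_P,L_f,m,\theta$, with the following property. Put $\omega=0$ if $\eta=2$, and $\omega=T2^de^{-cN\eta^2/\Lambda^2}$ otherwise.*

*(a) If $\tau=0$, then*
$$\epsilon_N\le C\big(\epsilon_0+\Lambda\sqrt{d/N}+\omega\big).$$

*(b) If $\pi$ is a $\beta$-regular equilibrium, then*
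$$\epsilon_N\le C(1+\beta)\big(\Lambda^2d/N+\omega\big).$$

The horizon enters only through $\omega$, and the discount does not appear. The main step of the proof (Appendix B) shows that one deviating agent moves the empirical distribution by only $O(1/N)$, even when $\theta>1$.

If $L_f=0$, then $\alpha=\rho+L$ and $\Psi_t$ is $\alpha$-Lipschitz in $\ell_1$. Hence $\alpha<1$ is equivalent to $\theta<1$. It gives Assumption 4.3 with $\eta=2$, $D=1$, $\kappa=1-\alpha$, and $\Lambda\le3/(1-\theta)$.

**Corollary 4.6 (The contractive case).** *Under Assumptions 4.1–4.2 with $L_f=0$ and $\alpha<1$, every $\beta$-regular equilibrium satisfies, for all $T$ and $\gamma$,*

$$\epsilon_N\le\frac{C(1+\beta)}{(1-\theta)^2}\cdot\frac dN .$$

*For idle passive agents $\theta=L_P/(1-\rho_P)$, so the bound is the same for every $B$.*

**Proposition 4.7 (Optimality).** *There is an absolute $c>0$ such that, for all $N\ge d\ge2$ and all $B,T,\gamma$, games with $R\le2$, $L_r=1$, $\rho_P=0$ and $L=0$ have equilibria of each of the following kinds:*

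- *$\tau=0$ and $\epsilon_N\ge c\sqrt{d/N}$;*
- *(R1) with $\beta=2$ and $\epsilon_N\ge cd/N$;*
- *(R2) with $\beta=1$ and $\epsilon_N\ge cd/N$.*

Both parts of Theorem 4.5 are therefore sharp in $N$ and $d$. The proof is in Appendix E.

**Remark 4.8 (Crowd aversion).** For idle passive agents write $\Psi_t=(1-q)\,\mathrm{id}+q\Phi_t$. Suppose $\Phi_t$ is $\ell$-Lipschitz in the Euclidean norm and $\langle\Phi_t(\mu)-\Phi_t(\mu'),\mu-\mu'\rangle\le0$. Then $\Psi_t$ multiplies squared Euclidean distances by at most $(1-q)^2+q^2\ell^2$. For $q\le1/(1+\ell^2)$, Assumption 4.3 holds with $\eta=2$, $\kappa=q/2$ and $D=\sqrt d$. Small batches thus give a guarantee for all horizons, however large $\ell$ is.

### 4.3. The Critical Batch Size

Can stability be dropped for a given policy? Consider idle passive agents and a time-independent policy $\bar\pi$, under Assumptions 4.1–4.2. Let $\mu_0=\bar\mu$ be a fixed point of

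$$\Phi(\mu)=\sum_{o,a}\mu(o)\bar\pi(a|o,\mu)P(\cdot|o,a,\mu).$$

Then $\mu_t^*=\bar\mu$ for every $B$. Assume that $P(\cdot|o,a,\bar\mu)$ has full support for all $o,a$, that $\Phi$ is $C^1$ near $\bar\mu$, and that $1$ is not an eigenvalue of its derivative $J:E_0\to E_0$ at $\bar\mu$. Define

$$q_c=\min_{z\in\operatorname{spec}J}\frac{2(1-\operatorname{Re}z)_+}{|1-z|^2}.$$

**Theorem 4.9 (Critical batch size).** *The following hold with constants $C,c>0$ independent of $N,B,T,\gamma$.*

*(a) Let $0<q_0<q_c$, $B\le q_0N$ and $T\le e^{cN}$. For every reward that makes $\bar\pi$ an equilibrium, $\epsilon_N\le C/\sqrt N$ if $\tau=0$, and $\epsilon_N\le C(1+\beta)/N$ if the equilibrium is $\beta$-regular. The constants depend on the reward only through $R$ and $L_r$.*

*(b) Let $B/N\to q_1>q_c$, let $|\mathcal A|\ge2$, and let $\bar\pi$ be everywhere positive. For each $\tau\ge0$ there is a Lipschitz reward, independent of $N,B,T,\gamma$, for which $\bar\pi$ is an equilibrium with $V_T=0$ and*

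$$\epsilon_N\ge\frac{c\,\gamma^{C\log N}}{\log N}\qquad\text{for all large $N$ and all }T\ge C\log N .$$

Above $q_c$ no polynomial rate survives when $\gamma=1$, and the rate $1/\sqrt N$ fails for every fixed $\gamma$ close enough to one. Part (b) must choose the reward, since a constant reward cannot be exploited. The proof is in Appendix C.

## 5. Stabilization by Population Feedback

Theorem 4.9 concerns a given policy. Changing that policy away from its planned trajectory preserves the equilibrium property but changes the stability.

**Assumption 5.1 (Actuation).** For all $o$ and $\mu$, the vectors $P(\cdot|o,a,\mu)-P(\cdot|o,a',\mu)$ span $E_0$. In addition, $L_{P_0}=0$ or $\rho_{P_0}+L_{P_0}<1$.

The spanning condition holds, for example, when $\mathcal A=\mathcal O$ and an agent reaches its chosen resource with a fixed positive probability, and is otherwise routed by any rule depending on $(o,\mu)$. There is no restriction on the size of $L_P$.

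**Theorem 5.2 (Approximation without stability).** *Let the model satisfy Assumptions 4.1, 4.2 and 5.1. There are $C,c>0$, independent of $N,B,T,\gamma$, such that the following hold.*

*(a) If $\tau>0$, every equilibrium has the same planned actions and trajectory as an equilibrium with $L_f\le C$ and*
$$\epsilon_N\le C/N\qquad\text{whenever }T\le e^{cN}.$$

*(b) If $\tau=0$, there is a policy with $L_f\le C$ and*
$$\epsilon_N\le C\sqrt{\log(NT)/N}.$$

The feedback is explicit (Appendix D). Agents at the observation with the largest planned mass adjust their action probabilities to cancel the leading effect of the current fluctuation. In (b) the plan is a mean-field fixed point with a small uniform tremble, which leaves room for this adjustment. No $N$-agent game has to be solved.

## 6. Related Work

**Approximation theory for mean-field RL.** The closest results are Yang (2026, Theorem 4.5) and Yardim et al. (2024). For synchronous games and policies that ignore the population, the latter prove an $O(1/\sqrt N)$ bound whose constant is exponential in the horizon for expansive dynamics. They also prove an $O((1-\gamma)^{-3}/\sqrt N)$ bound for stationary equilibria with $\ell_1$-nonexpansive dynamics. Their lower bounds come from particular games in which an unstable point amplifies sampling noise. Theorem 4.9(b) uses that mechanism for a general class of dynamics, and part (a) matches it. Saldi et al. (2018) give qualitative approximation results.

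**Rates of order $1/N$.** In continuous time, Kolokoltsov et al. (2011) and Basna et al. (2014) obtain $1/N$-Nash equilibria for smooth models on a fixed horizon. Huang and Yang (2021) and Liu (2026) obtain this rate in linear-quadratic games. For Lipschitz finite-state models, Cecchin and Fischer (2017) prove the rate $1/\sqrt N$. The exponent in Theorem 4.5(b) is therefore not new in itself. Our contribution is its validity for Lipschitz data, across batch sizes and long horizons, under local stability alone.

**Stability of population processes.** Stability is known to govern the long-run accuracy of mean-field limits when there is no deviating player (Benaïm and Weibull, 2003; Gast, 2017; Ying, 2018). The formula for $q_c$ is the classical stability limit of Euler's method. Mitzenmacher (2000) describes the related herding effect in load balancing. Steering a population to avoid an attractor assumption appears in cooperative restless bandits (Hong et al., 2023; Yan, 2024).

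**Proof techniques.** Revealing the future to a controller is the information relaxation of Brown et al. (2010). Subtracting an auxiliary noise recursion is standard in stochastic approximation (Tsitsiklis, 1994). Appendix C follows the strategy of Pemantle (1990), with a variational substitute for the distance to the center-stable manifold.

## 7. A Worked Example

Let $\mathcal O=\mathcal A=\{-1,1\}$, let passive agents be idle, and write $x=\mu(1)-\mu(-1)$. An active agent's next observation has mean $a/4-\tfrac12\tanh(6x)$, so congestion pushes it toward the emptier resource. Here $\rho_P=1/4$ and $L_P=3$. Thus $\alpha=1+9q/4>1$, and Yang's theorem covers no batch size.

Take $\bar\pi$ and $\bar\mu$ uniform, $\tau=1$, $\gamma=1$, $T=N^2$, and the reward of Theorem 4.9(b). Then $J=-3$ and $q_c=1/2$, and our results give the following.

| Policy | Batch size | Exploitability per decision |
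|---|---|---|
| $\bar\pi$ | $1\le B\le q_0N$, with $q_0<1/2$ | $O(1/N)$ |
| $\bar\pi$ | $B/N\to q_1>1/2$ | $\Omega(1/\log N)$ |
| $\bar\pi$ with feedback | every $B$ | $O(1/N)$ |

## 8. Conclusion

Local stability of the planned trajectory suffices for optimal finite-population guarantees over long horizons. In smooth stationary models it determines a critical batch size. In actuated models, population feedback supplies it for every batch size.

**Future directions.** We have not treated the boundary $B/N\to q_c$, which includes $B=o(N)$ when $q_c=0$. Batches chosen according to the agents' observations are outside our model. We also make no claim about the cost of learning the mean-field plan.

## Appendix A. Value Function Sensitivity

In Appendices A and B, $C$ and $c$ have the dependence stated in Theorem 4.5 and may change between lines. We use these elementary facts.

- For $v\in E_0$, $|vf|\le\|v\|\operatorname{sp}(f)/2$.
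- At a fixed $\mu$, the one-step laws from two distinct observations are within total variation $\rho$, whatever the action distributions. Hence $\|vK_t(\mu)\|\le\rho\|v\|$ on $E_0$, and $\operatorname{sp}(K_t(\mu)f)\le\rho\operatorname{sp}f$.
- Each row of $K_t(\mu)$ is $L$-Lipschitz in $\mu$, and $q\le m(1-\rho)$.

**Lemma A.1 (Value sensitivity).** *We have $\operatorname{sp}V_t^\nu\le S\le mR$. There are weights $w_k\ge0$ with $\sum_kw_k\le C$ such that*

$$\operatorname{sp}\big(Q_t^\nu(o,\cdot)-Q_t^{\nu'}(o,\cdot)\big)\le\sum_{s=t}^{T-1}w_{s-t}\|\nu_s-\nu_s'\|.$$

*Proof.* Compare two observations using the action distribution that is optimal at the first. This gives $\operatorname{sp}V_t^\nu\le qR+\rho\operatorname{sp}V_{t+1}^\nu$, and the span bound follows by induction.

Fix $p$ and a continuation value of span at most $S$. Replacing $\nu_t$ by $\nu_t'$ changes the one-step payoff in (1) by at most

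$$(qL_r+LS/2)\|\nu_t-\nu_t'\|=qc_0\|\nu_t-\nu_t'\|,\qquad c_0=L_r+\theta R/2.\tag{2}$$

Let $u_t=\operatorname{sp}(V_t^\nu-V_t^{\nu'})$. Bound the difference from above at one observation using the maximizer for $\nu$, and from below at another using the maximizer for $\nu'$. We obtain $u_t\le2qc_0\|\nu_t-\nu_t'\|+\rho u_{t+1}$, with $u_T=0$. The span in the statement is at most $(2L_r+L_PS)\|\nu_t-\nu_t'\|+u_{t+1}$. Take $w_0=2L_r+L_PS$ and $w_k=2qc_0\rho^{k-1}$ for $k\ge1$. ∎

Define the one-step regret

$$g_t(\nu,\mu)=\max_o\Big[\max_pF_t^\nu(o,p)-F_t^\nu(o,\pi_t(\cdot|o,\mu))\Big].$$

**Lemma A.2 (Regret).** *Let $\delta=\|\mu-\mu_t^*\|$ and $\delta_s=\|\nu_s-\mu_s^*\|$. If $\tau=0$, then*
$$g_t(\nu,\mu)\le\epsilon_0+C\delta+\sum_{s\ge t}w_{s-t}\delta_s.$$
*For a $\beta$-regular equilibrium,*
$$g_t(\nu,\mu)\le C(1+\beta)\Big(\delta^2+\sum_{s\ge t}w_{s-t}\delta_s^2\Big).$$

*Proof.* Fix $o$. Write $h=Q_t^\nu(o,\cdot)-Q_t^{\mu^*}(o,\cdot)$, $p=\pi_t(\cdot|o,\mu)$ and $p^*=\pi_t^*(\cdot|o)$. Note that $\operatorname{sp}Q_t^{\mu^*}(o,\cdot)\le R+S$. If $\tau=0$, the regret is at most $\operatorname{sp}h+\epsilon_0+(R+S)L_f\delta/2$. Lemma A.1 gives the first claim.

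*Case (R1).* Let $p^*(a)>0$ and $0<\lambda<p^*(a)/L_\pi$. Obtain $\nu_s'$ by moving $\nu_s$ toward $\mu_s^*$ through a distance $(\delta_s-\lambda)_+$. By (R1), $\pi_t^{\nu'}(a|o)>0$, so $a$ maximizes $Q_t^{\nu'}(o,\cdot)$. Apply Lemma A.1 and let $\lambda$ increase to $p^*(a)/L_\pi$:

$$\max_bQ_t^\nu(o,b)-Q_t^\nu(o,a)\le\sum_{s\ge t}w_{s-t}\big(\delta_s-p^*(a)/L_\pi\big)_+ .$$

Multiply by $p^*(a)$, use $x(\delta_s-x/L_\pi)_+\le L_\pi\delta_s^2/4$, and sum over $a$.

*Case (R2).* Here $p^*\propto\exp(Q_t^{\mu^*}(o,\cdot)/\tau)$, so $p^*\ge\pi_{\min}$. The regret equals

$$\big[\tau\log\langle p^*,e^{h/\tau}\rangle-\langle p^*,h\rangle\big]+\tau\,\mathrm{KL}(p\|p^*)+\langle p^*-p,h\rangle .$$

By Hoeffding's lemma and $\mathrm{KL}\le\chi^2$, it is at most

$$\frac{(\operatorname{sp}h)^2}{8\tau}+\frac{\tau L_f^2\delta^2}{\pi_{\min}}+\frac{L_f\delta\operatorname{sp}h}2 .$$

Finally, $(\operatorname{sp}h)^2\le C\sum_sw_{s-t}\delta_s^2$ by Lemma A.1 and Cauchy–Schwarz. ∎

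## Appendix B. Proof of Theorem 4.5

### B.1. Batch Noise and Its Propagation

The indicators $I_j$ of a uniform $B$-subset are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb E\prod_ju_j(I_j)\le\prod_j\mathbb Eu_j(I_j)$ when the functions $u_j\ge0$ are all nondecreasing or all nonincreasing.

**Lemma B.1 (Batch noise).** *Let $\zeta_j$ be bounded with mean zero. Suppose that, given the batch, they are independent and the law of $\zeta_j$ depends only on $I_j$. Then $\operatorname{Var}\sum_j\zeta_j\le2\sum_j\operatorname{Var}\zeta_j$. If $|\zeta_j|\le1/2$, then also $\mathbb E\exp(\sum_j\zeta_j)\le\exp(2\sum_j\operatorname{Var}\zeta_j)$.*

*Proof.* Each $u_j(I_j)=\mathbb E[e^{\zeta_j}|I_j]$ is monotone in $I_j$. Separate the two directions of monotonicity by Cauchy–Schwarz, and then apply negative association and Jensen's inequality:

$$\mathbb Ee^{\sum_j\zeta_j}\le\prod_j(\mathbb Eu_j^2)^{1/2}\le\prod_j(\mathbb Ee^{2\zeta_j})^{1/2}.$$

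Replacing $\zeta_j$ by $\lambda\zeta_j$ and letting $\lambda\to0$ gives the variance bound. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives the other. ∎

Write $K_t^*=K_t(\mu_t^*)$ and $K_{s,t}^*=K_s^*\cdots K_{t-1}^*$.

**Lemma B.2 (Propagation).** *Let $x_t,y_t\in\Delta(\mathcal O)$. Define $z_0=x_0-y_0$ and*

$$z_{t+1}=z_tK_t^*+[x_{t+1}-\Psi_t(x_t)]-[y_{t+1}-\Psi_t(y_t)].$$

*If $x_s$ and $y_s$ are within $\eta$ of $\mu_s^*$ for all $s<t$, then*

$$\|x_t-y_t\|\le\|z_t\|+3DL\sum_{s<t}(1-\kappa)^{t-1-s}\|z_s\| .$$

*The coefficients on the right sum to at most $\Lambda$.*

*Proof.* The map $\Psi_s(\mu)-\mu K_s^*=\mu(K_s(\mu)-K_s^*)$ is $3L$-Lipschitz, because its increment is $\mu(K_s(\mu)-K_s(\mu'))+(\mu-\mu')(K_s(\mu')-K_s^*)$.

By Rademacher's and Fubini's theorems, for almost every pair $x,y$ of distributions within $\eta$ of $\mu_s^*$, the map $\Psi_s$ is differentiable almost everywhere on the segment between them. Averaging the derivative along that segment gives a linear map $A$ on $E_0$ with

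$$\Psi_s(x)-\Psi_s(y)=(x-y)A,\qquad|vA|_{s+1}\le(1-\kappa)|v|_s,\qquad\|vA-vK_s^*\|\le3L\|v\| .$$

Hence, for every $z\in E_0$,

$$|\Psi_s(x)-\Psi_s(y)-zK_s^*|_{s+1}\le(1-\kappa)|x-y-z|_s+3DL\|z\| .$$

By continuity this holds for all such pairs. At $(x_s,y_s,z_s)$ the left side is $|x_{s+1}-y_{s+1}-z_{s+1}|_{s+1}$. Iterate from $x_0-y_0-z_0=0$. ∎

### B.2. The Exploitability Bound

We couple the game to a reference system (Step 0), reduce exploitability to two population errors (Step 1), bound the accumulated noise (Step 2), bound the two errors (Steps 3 and 4), and combine them (Step 5).

**Step 0: The coupling.** Fix $i$ and $\sigma$. Let $X$ be the system in which agent $i$ uses $\sigma$, with empirical distribution $\hat\mu_t$. Let $X'$ be a reference system in which everyone uses $\pi$, with empirical distribution $\nu_t$. Set $X_0=X_0'$, and perform step $t$ as follows.

1. Draw the reference batch $\mathcal B_t'$ and the observations $X_{t+1}'$ from $X_t'$ and a fresh random seed $W_t$.
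2. Draw an independent Bernoulli($q$) variable for the status of $i$ in $X$. If it agrees with the status of $i$ in $\mathcal B_t'$, put $\mathcal B_t=\mathcal B_t'$. Otherwise obtain $\mathcal B_t$ by exchanging the status of $i$ with that of a uniformly chosen agent of the opposite status.
3. Independently for $j\ne i$, draw $X_{t+1}^j$ given $X_{t+1}'^j$ so that the pair is a maximal coupling of its two transition laws given the statuses. If $j$ is active, draw its action from the conditional law given the move.
4. Draw the action and move of $i$ in $X$ with fresh randomness.

By symmetry among the agents $j\ne i$, the batch $\mathcal B_t$ is uniform. Thus $X$ has the correct law. At most one $j\ne i$ has different statuses in the two systems. A given $j$ does so with probability $2q(1-q)/(N-1)\le2q/N$.

Let $\mathcal F_t$ be the history of both systems before step $t$. With $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, define the *influence*

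$$\iota=\max_{t<T}\|\hat\mu_t-\nu_t\|_{L^2}\le2 .$$

**Step 1: From exploitability to regret and influence.** Enlarge $\mathcal F_t$ to $\mathcal G_t$ by revealing all the seeds $W_s$, including future ones. The whole trajectory $\nu$ is $\mathcal G_0$-measurable. Given $\mathcal G_t$, agent $i$ is still active with probability $q$ and still moves by $P$ or $P_0$ evaluated at $\hat\mu_t$. This is why its status was redrawn in Step 0.

Let $R_t$ be its reward at step $t$, including the entropy term. By (1) and (2),

$$\mathbb E\big[R_t+\gamma V_{t+1}^\nu(X_{t+1}^i)\mid\mathcal G_t\big]\le V_t^\nu(X_t^i)+qc_0\|\hat\mu_t-\nu_t\| .$$

When $\sigma=\pi$, the same conditional expectation is at least

$$V_t^\nu(X_t^i)-qg_t(\nu,\hat\mu_t)-qc_0\|\hat\mu_t-\nu_t\| .$$

Multiply by $\gamma^t$, take expectations and sum. The term $\mathbb EV_0^\nu(X_0^i)$ does not depend on $\sigma$, so subtraction gives

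$$\epsilon_N\le\max_t\mathbb E\,g_t(\nu,\hat\mu_t)+2c_0\sup_\sigma\iota ,\tag{3}$$

where the first term is computed with $\sigma=\pi$.

**Step 2: Accumulated noise.** Let $e(o)$ be the point mass at $o$. For every agent $j$ set

$$\xi_{t+1}^j=e(X_{t+1}^j)-e(X_t^j)K_t(\hat\mu_t),\qquad M_0^j=e(X_0^j)-\mu_0,\qquad M_{t+1}^j=M_t^jK_t^*+\xi_{t+1}^j .$$

Induction gives

$$M_t^j=e(X_t^j)-\mu_t^*-\sum_{s<t}e(X_s^j)\big(K_s(\hat\mu_s)-K_s^*\big)K_{s+1,t}^*,\tag{4}$$

so $\|M_t^j\|\le2+2\theta$. Let $Z_t=N^{-1}\sum_jM_t^j$. We claim that, for every $\sigma$ and $x>0$,

$$\mathbb P(\|Z_t\|\ge x)\le C2^de^{-cNx^2}.\tag{5}$$

Let $f$ be the indicator of a subset of $\mathcal O$, and put $f_s=K_{s,t}^*f$. Then $0\le f_s\le1$ and $\operatorname{sp}f_s\le\rho^{t-s}$. For a sequence $\varphi$ of functions define

$$\mathcal M(\varphi)=\sum_{j\ne i}\sum_{s<t}\xi_{s+1}^j\varphi_{s+1},\qquad\Sigma=\sum_{j\ne i}\sum_{s<t}\operatorname{Var}\big(f_{s+1}(X_{s+1}^j)\mid\mathcal F_s\big).$$

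Since $|K_s(\hat\mu_s)f_{s+1}-f_s|\le L\rho^{t-1-s}$, telescoping yields the pathwise bound

$$\mathcal M(f^2)+\Sigma=\sum_{j\ne i}\sum_{s<t}\Big[f_{s+1}(X_{s+1}^j)^2-\big(K_s(\hat\mu_s)f_{s+1}\big)(X_s^j)^2\Big]\le N(1+2\theta).\tag{6}$$

For $0\le\lambda\le1/2$, the function $y\mapsto\lambda y-2\lambda^2y^2$ is $\lambda$-Lipschitz on $[0,1]$. Apply Lemma B.1 at each step with the test functions $\lambda f_{s+1}-2\lambda^2f_{s+1}^2$. This gives

$$\mathbb E\big[\exp\big(\lambda\mathcal M(f)-2\lambda^2\mathcal M(f^2)-2\lambda^2\Sigma\big)\mid\mathcal F_0\big]\le1 .$$

Use (6), and apply Hoeffding's lemma to the independent initial terms $M_0^jf_0$. With $v=3+4\theta$, we get

$$\mathbb E\exp\Big(\lambda\sum_{j\ne i}M_t^jf\Big)\le e^{v\lambda^2N}.$$

Therefore $\mathbb P(\sum_{j\ne i}M_t^jf\ge Nx)\le e^{-Nx^2/(4v)}$ for $x\le v$. For $x>v$ the event is empty.

On $E_0$ we have $\|z\|=2\max_fzf$, the maximum being over the $2^d$ indicators. Agent $i$ contributes at most $(2+2\theta)/N$ to $\|Z_t\|$. A union bound proves (5) for $x\ge(4+4\theta)/N$. For smaller $x$ it holds after enlarging $C$. Integrating the minimum of this tail bound and $1$ gives $\mathbb E\|Z_t\|^2\le Cd/N$. The same bounds hold for the reference quantities $M_t'^j$ and $Z_t'$.

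**Step 3: Tracking error.** If $\eta=2$, let $\mathcal E$ be the sure event. Otherwise let $\mathcal E$ be the event that $\|Z_t\|,\|Z_t'\|\le\eta/\Lambda$ for all $t<T$. By (5), $\mathbb P(\mathcal E^c)^{1/2}\le C\omega$ for a suitable $c$ in the definition of $\omega$.

Apply Lemma B.2 to $(\hat\mu,\mu^*)$, for which $z=Z$, and to $(\nu,\mu^*)$, for which $z=Z'$. On $\mathcal E$, induction shows that both systems stay within $\eta$ of $\mu^*$. Minkowski's inequality then gives

$$\mathbb E\|\hat\mu_t-\mu_t^*\|^2+\mathbb E\|\nu_t-\mu_t^*\|^2\le C\Lambda^2d/N+8\,\mathbb P(\mathcal E^c).\tag{7}$$

**Step 4: Influence of one agent.** Let $\chi_t^j=\mathbf 1[X_t^j\ne X_t'^j]$ for $j\ne i$. The maximal coupling gives

$$\mathbb E\chi_{t+1}^j\le\rho\,\mathbb E\chi_t^j+L\iota/2+2q/N,\qquad\text{so}\qquad\mathbb E\chi_t^j\le\theta\iota/2+2m/N .$$

Subtracting the two versions of (4), we find

$$\|M_t^j-M_t'^j\|\le2\chi_t^j+L\sum_{s<t}\rho^{t-1-s}\big(\|\hat\mu_s-\nu_s\|+4\chi_s^j\big).$$

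Since $\iota^2\le2\iota$, Minkowski's inequality yields

$$\mathbb E\|M_t^j-M_t'^j\|^2\le C(\iota+1/N).\tag{8}$$

We next show that these differences largely cancel when summed over $j$. Write $M_t^j-M_t'^j=\sum_{s<t}\zeta_s^j$, where $\zeta_s^j=(\xi_{s+1}^j-\xi_{s+1}'^j)K_{s+1,t}^*$ are martingale differences. Condition on $\mathcal F_s$, and let $\operatorname{Var}$ denote the sum of the coordinate variances.

Given both batches, the $\zeta_s^j$ are independent. Their conditional means $\phi_j=\phi_j(I_j,I_j')$ depend only on the two statuses of $j$. Put $\tilde\phi_j=\phi_j(I_j',I_j')$ and $h_j=\phi_j-\tilde\phi_j$. At most one $h_j$ is nonzero, this happens with probability at most $2q$, and $\|h_j\|_2\le2\rho^{t-1-s}$. Lemma B.1, applied to the centered $\tilde\phi_j$, gives

$$\operatorname{Var}\sum_j\phi_j\le4\sum_j\operatorname{Var}\tilde\phi_j+2\sum_j\mathbb E\|h_j\|_2^2\le8\sum_j\operatorname{Var}\phi_j+80q\rho^{2(t-1-s)} .$$

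By the law of total variance, the outer inequality also holds with $\zeta_s^j$ in place of $\phi_j$. Sum over $s$, using the orthogonality of martingale differences and (8):

$$\mathbb E\Big\|\sum_{j\ne i}(M_t^j-M_t'^j)\Big\|_2^2\le8\sum_{j\ne i}\mathbb E\|M_t^j-M_t'^j\|_2^2+80m\le C(N\iota+1).$$

The term $j=i$ is bounded, so $\|Z_t-Z_t'\|_{L^2}\le C\sqrt{d(N\iota+1)}/N$. On $\mathcal E$, Lemma B.2 applies to $(\hat\mu,\nu)$ with $z=Z-Z'$. Hence

$$\iota\le\frac{C\Lambda\sqrt{d(N\iota+1)}}N+C\omega\le\frac\iota2+\frac{1+C^2\Lambda^2d}{2N}+C\omega ,$$

and therefore

$$\iota\le C(\Lambda^2d/N+\omega).\tag{9}$$

**Step 5: Conclusion.** For (a), inequality (7) bounds both tracking errors in $L^2$ by $C(\Lambda\sqrt{d/N}+\omega)$. The triangle inequality gives the same bound for $\iota$. Insert these bounds and the first part of Lemma A.2 into (3).

For (b), insert the second part of Lemma A.2, (7) and (9) into (3), using $\mathbb P(\mathcal E^c)\le\mathbb P(\mathcal E^c)^{1/2}\le C\omega$. ∎

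**Remark B.3 (Yang's convention).** Yang takes $V_T=0$, sets $q=1$ in the Bellman equation, and evaluates values along realized trajectories. In our coupling, the expected gain so defined is at most

$$\mathbb E\|V_0^{\hat\mu}-V_0^\nu\|_\infty+\sum_t\gamma^t\,\mathbb Eg_t(\nu,\nu_t).$$

Appendix A applies with $q=1$, and (2) bounds the first term by $C\iota\sum_t\gamma^t$. Steps 2–4 do not involve values. Thus Theorem 4.5 also bounds this gain divided by $\sum_{t<T}\gamma^t$.

## Appendix C. Proof of Theorem 4.9

Here $\Psi=(1-q)\,\mathrm{id}+q\Phi$, with derivative $A_q=(1-q)I+qJ$ at $\bar\mu$. For $z\in\operatorname{spec}J$,

$$|1-q+qz|^2=1-2q(1-\operatorname{Re}z)+q^2|1-z|^2 .$$

So the spectral radius of $A_q$ is below one for $0<q<q_c$ and above one for $q>q_c$.

### C.1. Below the Threshold

We may assume $q_0\le1$. Choose a norm $|\cdot|$ on $E_0$, with $\|v\|\le|v|\le D\|v\|$, in which $A_{q_0}$ has operator norm at most $1-2aq_0$ for some $a>0$. For $q\le q_0$, the map $A_q=(1-q/q_0)I+(q/q_0)A_{q_0}$ has norm at most $1-2aq$.

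Choose $\eta$ so that $\mu\mapsto\Phi(\mu)-(\mu-\bar\mu)J$ is $a$-Lipschitz in this norm within distance $\eta$ of $\bar\mu$. Assumption 4.3 then holds with $\kappa=aq$. Since $L=q(L_P+L_f)$, the numbers $\eta$, $\Lambda$ and $\theta$ do not depend on $q$. For $T\le e^{cN}$ with $c$ small, $\omega\le C/N$. Theorem 4.5 gives (a).

### C.2. Above the Threshold

**Step 1: The reward.** Fix $a_0\in\mathcal A$ and set

$$r(o,a,\mu)=\tau\log\bar\pi(a|o,\mu)+\big(\mathbf 1[a=a_0]-\bar\pi(a_0|o,\mu)\big)\|\mu-\bar\mu\| .$$

This reward is Lipschitz, because $\bar\pi$ is Lipschitz and bounded below. Along $\bar\mu$ the values in (1) vanish and $\bar\pi$ is optimal. At every $\mu$, playing $\bar\pi$ earns expected reward zero, entropy included. Thus $\mathcal J^i(\bar\pi)=0$.

Let $\sigma$ maximize the current reward, and write $\delta=\|\mu-\bar\mu\|$ and $p=\bar\pi(a_0|o,\mu)$. A decision under $\sigma$ earns $(1-p)\delta$ if $\tau=0$, and $\tau\log(1-p+pe^{\delta/\tau})-p\delta$ if $\tau>0$. Both are at least $c\delta^2$ on $[0,2]$, since $p$ is bounded away from $0$ and $1$. Consequently, with expectations taken under $\sigma$,

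$$\epsilon_N\ge c\,\frac{\sum_{t<T}\gamma^t\,\mathbb E\|\hat\mu_t-\bar\mu\|^2}{\sum_{t<T}\gamma^t}.\tag{10}$$

**Step 2: An expanding function.** Let $A=A_{q_1}$. Choose $\lambda>1$ below its spectral radius and different from the modulus of every eigenvalue. There are an invariant splitting $E_0=E_u\oplus E_s$ with $E_u\ne\{0\}$, a number $a>0$, and a norm $|v|=|v_u|+|v_s|$ such that

$$|v_uA|\ge(\lambda+a)|v_u|,\qquad|v_sA|\le(\lambda-a)|v_s| .$$

Choose a ball $\mathcal N=\{\mu:\|\mu-\bar\mu\|\le\eta\}$ on which the entries of $P$ are bounded below by a positive constant and, for all large $N$, the map $\Psi(\mu)-(\mu-\bar\mu)A$ is $a$-Lipschitz. The function $\phi(v)=|v_u|-|v_s|$ is 1-Lipschitz, and

$$\phi(\Psi(x)-\Psi(y))\ge\lambda\,\phi(x-y)\qquad(x,y\in\mathcal N).\tag{11}$$

Define on the simplex

$$U(x)=\inf\Big\{|x-x_0|+\sum_{n\ge1}\lambda^{-n}|x_n-\Psi(x_{n-1})|\ :\ x_0,x_1,\dots\in\mathcal N\Big\}.$$

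This function is 1-Lipschitz, and $U(x)\le|x-\bar\mu|\le C$. Prepending $x$ to a sequence shows that

$$U(\Psi(x))\ge\lambda U(x)\qquad(x\in\mathcal N).\tag{12}$$

For two sequences in $\mathcal N$, (11) gives

$$\phi(x_n-y_n)\ge\lambda\phi(x_{n-1}-y_{n-1})-|x_n-\Psi(x_{n-1})|-|y_n-\Psi(y_{n-1})| .$$

Multiply by $\lambda^{-n}$ and sum. Since $\phi(x_n-y_n)$ is bounded and $\phi$ is 1-Lipschitz, we obtain

$$U(x)+U(y)\ge\phi(x-y)\qquad\text{for all }x,y.\tag{13}$$

**Step 3: Noise makes $U$ positive.** Put $\xi_{t+1}=\hat\mu_{t+1}-\Psi(\hat\mu_t)$. Agent $i$ contributes $O(1/N)$ to it, so Lemma B.1 gives $\mathbb E[|\xi_{t+1}|\mid\mathcal F_t]\le C_1/\sqrt N$. Let $b=4C_1/(\lambda-1)$. We claim that there is $p_1>0$ such that, for large $N$,

$$\mathbb P\big(U(\hat\mu_{t+1})\ge b/\sqrt N\mid\mathcal F_t\big)\ge p_1\qquad\text{whenever }\hat\mu_t\in\mathcal N.\tag{14}$$

Condition also on the batch and the actions, and take two independent copies $x,y$ of $\hat\mu_{t+1}$. The vector $\sqrt N(x-y)$ is a sum of $B$ independent centered terms of size $O(N^{-1/2})$. Its covariance on $E_0$ lies between $cI$ and $CI$, because $B/N\to q_1>0$ and $P$ is bounded below on $\mathcal N$.

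By the Lindeberg central limit theorem, every sequence of such laws with $N\to\infty$ has a subsequence converging to a nondegenerate Gaussian on $E_0$. That limit gives positive mass to the nonempty open set $\{\phi>2b\}$. Hence $\mathbb P(\phi(x-y)>2b/\sqrt N)\ge2p_1$ for some $p_1>0$ and all large $N$, uniformly in the conditioning. Now (13) and a union bound give (14).

**Step 4: Escape.** Suppose the event in (14) occurs, and fix $k$. Given $\mathcal F_{t+1}$, Markov's inequality shows that

$$\sum_{l=1}^k\lambda^{-l}|\xi_{t+1+l}|\le\frac b{2\sqrt N}$$

with probability at least $1/2$. If this holds and $\hat\mu_{t+1},\dots,\hat\mu_{t+k}\in\mathcal N$, then (12) gives $U(\hat\mu_{t+1+k})\ge\lambda^kb/(2\sqrt N)$. For $k=\lceil C\log N\rceil$ with $C$ large, this contradicts the boundedness of $U$.

Thus every window of $n=k+2$ steps contains a time with $\|\hat\mu_t-\bar\mu\|>\eta$, with probability at least $p_1/2$. Let $T\ge n$ and $G=\sum_{l<\lfloor T/n\rfloor}\gamma^{ln}$. The numerator in (10) is at least $\gamma^nGp_1\eta^2/2$, and the denominator is at most $2nG$. Hence $\epsilon_N\ge c\gamma^n/n$, which proves (b). ∎

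## Appendix D. Proof of Theorem 5.2

**Step 1: Plans with full support.** Fix $\varepsilon\in[0,1]$ and consider policies that ignore $\mu$. Assign to each such policy all policies $(1-\varepsilon)\pi'+\varepsilon\,\mathrm{Unif}(\mathcal A)$, where $\pi'$ attains the maxima in (1) along its planned trajectory. This correspondence on a compact convex set has nonempty convex values and, by continuity of the model, a closed graph. Kakutani's theorem gives a fixed point.

For $\varepsilon=0$ the fixed point is an equilibrium. For $\tau=0$ its slack is at most $(1+m)R\varepsilon$, and each action has probability at least $\varepsilon/|\mathcal A|$.

**Step 2: The feedback.** Let the planned actions satisfy $\pi_t^*(a|o)\ge p_0>0$. By Assumption 5.1, the map

$$G_{o,\mu}u=\sum_au(a)P(\cdot|o,a,\mu)$$

sends the zero-sum vectors of $\mathbb R^{\mathcal A}$ onto $E_0$. Its pseudoinverse $G_{o,\mu}^+$ is continuous in $\mu$, so its $\ell_1$ operator norm is bounded by some $b\ge1$.

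At step $t$ choose $\bar o$ with $\mu_t^*(\bar o)\ge1/d$, and define

$$\Phi_t(\mu)=\sum_{o,a}\mu(o)\pi_t^*(a|o)P(\cdot|o,a,\mu),\qquad u_t(\mu)=-\frac{G_{\bar o,\mu_t^*}^+\big(\Phi_t(\mu)-\Phi_t(\mu_t^*)\big)}{\mu_t^*(\bar o)} .$$

The function $u_t$ vanishes at $\mu_t^*$ and is $\ell$-Lipschitz, where $\ell=db(1+L_P)$. Put $\eta=p_0/(4\ell(1+L_P))$.

For $\|\mu-\mu_t^*\|\le\eta$, set

$$\pi_t(\cdot|\bar o,\mu)=\pi_t^*(\cdot|\bar o)+u_t(\mu),$$

and use the planned actions at the other observations. This is a probability vector, since $\ell\eta\le p_0$. Extend the policy to the simplex by the radial retraction onto this ball, which is 2-Lipschitz. Then $L_f=2\ell$ is a valid Lipschitz constant. The planned actions, planned trajectory and slack are unchanged.

**Step 3: Stability.** On the ball, the population map of the active agents is now

$$\Phi_t(\mu)+\mu(\bar o)G_{\bar o,\mu}u_t(\mu)=\Phi_t(\mu_t^*)+\big[\mu(\bar o)G_{\bar o,\mu}-\mu_t^*(\bar o)G_{\bar o,\mu_t^*}\big]u_t(\mu).$$

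The bracket vanishes at $\mu_t^*$ and is $(1+L_P)$-Lipschitz in operator norm. The whole expression therefore has Lipschitz constant at most $2(1+L_P)\ell\eta\le1/2$. The passive map $\mu\mapsto\mu P_0(\cdot|\cdot,\mu)$ is $(\rho_{P_0}+L_{P_0})$-Lipschitz. So Assumption 4.3 holds with $D=1$ and

$$\kappa=q/2+(1-q)(1-\rho_{P_0}-L_{P_0}).$$

With the convention $0/0=0$,

$$\frac L\kappa\le\max\Big\{2(L_P+L_f),\ \frac{L_{P_0}}{1-\rho_{P_0}-L_{P_0}}\Big\},\qquad\theta\le\max\{m(L_P+L_f),1\}.$$

Thus $\Lambda$ and $\theta$ are bounded independently of $N,B,T,\gamma$ and $p_0$, and $\omega\le T2^de^{-cNp_0^2}$.

**Step 4: Conclusion.** For (a), every equilibrium has $\pi^*\ge\pi_{\min}$, as shown in the proof of Lemma A.2. Take $p_0=\pi_{\min}$ and apply Theorem 4.5(b).

For (b), take the plan of Step 1 with $\varepsilon=\min\{1,C_2\sqrt{\log(NT)/N}\}$ and $p_0=\varepsilon/|\mathcal A|$. If $\varepsilon<1$ and $C_2$ is large enough, then $\omega\le2^d/N$, and Theorem 4.5(a) gives the claim. If $\varepsilon=1$, it suffices that $\epsilon_N\le C$, which follows from (3), Lemma A.2 and $\iota\le2$. ∎

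## Appendix E. Proof of Proposition 4.7

Let $\mu_0$ and every $P(\cdot|o,a,\mu)$ equal the uniform distribution $u$. Let passive agents be idle, $\mathcal A=\{0,1\}$ and $V_T=0$. Under any strategies, the observations at time $t$ are i.i.d. uniform and independent of $\mathcal B_t$. Write $\delta=\|\hat\mu_t-u\|$, whose law does not depend on $t$.

A centered Binomial$(N,1/d)$ variable $Y$ has variance $s^2\ge N/(2d)\ge1/2$ and fourth moment at most $s^2+3s^4\le5s^4$. Hölder's inequality gives $\mathbb E|Y|\ge s/\sqrt5$. Therefore

$$\mathbb E\delta\ge\sqrt{d/(10N)} .$$

Take $r(o,a,\mu)=a\|\mu-u\|$. The uniform policy is an equilibrium. For $\tau=0$, always playing $1$ gains $\mathbb E\delta/2$ per decision. For $\tau=1$, maximizing the current reward gains

$$\mathbb E\log\cosh(\delta/2)\ge\mathbb E\delta^2/10\ge d/(100N).$$

For (R1), let $\lambda=\mathbb E\delta/2\le1$ and $r(o,a,\mu)=a(\|\mu-u\|-\lambda)_+$. Playing $0$ with probability $(\lambda-\|\nu_t-u\|)_+$ is a best response to $\nu$, with $L_\pi=1$. The corresponding equilibrium plays $0$ with probability $\lambda$. Always playing $1$ gains

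$$\lambda\,\mathbb E(\delta-\lambda)_+\ge\lambda^2\ge d/(40N)$$

per decision. ∎
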